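# A SHORT PROOF OF THE CONDITIONING THEOREM FOR INTEGRAL-PARAMETERIZED GAUSSIANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Gaussian primitive can be fitted to $k$-space data through its peak value (APG) or through its integral (IPG). For one isotropic primitive under the Gauss–Newton model, Li et al. (2026) found the best condition number of the magnitude–scale block under diagonal scaling. They showed that IPG is never worse than APG when the sampling density is $\|\boldsymbol k\|^{-p}$ on a ball, with $0\le p<3$.

This note derives their full theorem from three identities, with no auxiliary lemma: (i) a logarithmic derivative gives the whole Gauss–Newton matrix; (ii) a sum of two squares gives the condition number under every diagonal scaling; (iii) an exact derivative gives the two moments needed, at every bandwidth.

In the same single-primitive model, two further short arguments extend the comparison to all band-limited densities that are nonincreasing along rays, and show that for $p=2$ the gain exceeds $13.9$ at every scale.

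## 1 INTRODUCTION

### 1.1 Fitting a Gaussian in $k$-Space

An isotropic Gaussian on $\mathbb R^3$ with center $\boldsymbol\mu$, scale $\sigma=e^\zeta$ and complex peak value $a\ne0$ has integral $w=(2\pi)^{3/2}\sigma^3a$. Its spectrum is $w\,e^{-s/2}e^{-i2\pi\boldsymbol k^\top\boldsymbol\mu}$, where $s=(2\pi\sigma\|\boldsymbol k\|)^2$.

IPG trains $w$, whereas APG trains $a$. Write the trained coefficient as $e^{\omega+i\varphi}$, absorbing the constant $(2\pi)^{3/2}$ for APG. Both models then read

$$
\widehat\phi(\boldsymbol k)=\exp\Big[\big(\omega+\delta\zeta-\tfrac s2\big)+i\big(\varphi-2\pi\boldsymbol k^\top\boldsymbol\mu\big)\Big],
\qquad \delta_{\rm IPG}=0,\quad\delta_{\rm APG}=3. \tag{1}
$$

The question is which value of $\delta$ gives the better conditioned least-squares fit when each parameter may be rescaled separately.

### 1.2 Diagonal Scaling and Related Work

Gaussian primitives were popularized in rendering by Kerbl et al. (2023) and applied to MRI by Peng et al. (2025). The theorem proved here is due to Li et al. (2026, Propositions 1–3 and Lemma 1), whose proof is the only earlier one I know. Their setting, their passage to polar coordinates and their final comparison of the two values of $\delta$ are retained.

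The tools are classical. Optimality of Jacobi scaling for $2\times2$ matrices is a special case of a result of Forsythe & Straus (1955). Identity (8) below is the recurrence for the incomplete gamma function, or equivalently the Gamma Stein identity with a boundary term (see, e.g., Döbler et al., 2015). Section 3.1 uses a dilation argument of the kind familiar from Derrick (1964). These works are cited for credit, and no proof below depends on them.

### 1.3 Contributions and Paper Organization

The original proof is elementary and has three stages. This note replaces each stage by one identity.

**Block structure.** Li et al. list four Jacobian columns and examine their pairwise products. Here all entries follow at once from the real and imaginary parts of the exponent in (1).

**Optimal scaling.** Li et al. prove a separate lemma by computing the Jacobi-scaled eigenvalues and minimizing a trace at fixed determinant, and then convert the result to moments. Here the minimum and the minimizer are read off a sum of two squares, already expressed in those moments.

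**Sampling density.** Li et al. use the mean and variance of a Gamma law, the effect of truncation on a mean, and convergence of truncated moments. Here the fundamental theorem of calculus replaces all three facts and also gives exact values at finite bandwidth.

Section 2 contains the statement and the entire proof. Section 3 gives two additions that the proof does not need.

## 2 METHODS

### 2.1 Setting

The acquisition is described by a finite positive measure $\Lambda$ on $k$-space with bounded support. This covers a finite trajectory, a trajectory with fixed weights (such as frozen Huber weights), and a continuous sampling density. The single-coil loss is $\frac12\int|y-\widehat\phi|^2\,\mathrm d\Lambda$. The assumptions are those of Li et al.:

- (A1) The primitive is isotropic, as in (1).
- (A2) There is one primitive.
- (A3) Curvature is measured by the Gauss–Newton matrix $\boldsymbol H$, whose quadratic form in a real parameter direction $\dot\theta$ is $\int|\partial_{\dot\theta}\widehat\phi|^2\,\mathrm d\Lambda$.

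Expectations refer to the probability measure $\mathrm d\nu\propto|\widehat\phi|^2\mathrm d\Lambda\propto e^{-s}\mathrm d\Lambda$, which does not depend on $\delta$. Put

$$
m=\mathbb E[s],\qquad v=\operatorname{Var}[s],\qquad t=\frac{\delta-m}{\sqrt v}.
$$

As is implicit in the original statement, we assume $v>0$, meaning that the samples do not all have the same radius. Otherwise $\boldsymbol H$ is singular for both models.

For a positive definite matrix $\boldsymbol A$, let $\kappa(\boldsymbol A)$ be the ratio of its largest to its smallest eigenvalue. Let $\kappa^\star$ be the infimum of $\kappa(\boldsymbol{DAD})$ over positive diagonal matrices $\boldsymbol D$.

### 2.2 Conditioning of APG and IPG

**Theorem 1** (Li et al., 2026). *Assume (A1)–(A3) and $v>0$.*

*(a) In the order $(\omega,\zeta;\varphi,\boldsymbol\mu)$, the matrix $\boldsymbol H$ is a positive multiple of $\operatorname{diag}(\boldsymbol A,\boldsymbol B)$, where*

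$$
\boldsymbol A=\begin{pmatrix}1&\delta-m\\ \delta-m&(\delta-m)^2+v\end{pmatrix},\qquad
\boldsymbol B=\begin{pmatrix}1&-2\pi\,\mathbb E[\boldsymbol k]^\top\\-2\pi\,\mathbb E[\boldsymbol k]&4\pi^2\,\mathbb E[\boldsymbol k\boldsymbol k^\top]\end{pmatrix}.
$$

*If $\mathbb E[\boldsymbol k]=0$, as for centro-symmetric sampling, then $(\omega,\zeta)$ is the only coupled pair among $\omega,\zeta,\varphi,\boldsymbol\mu$.*

*(b) The block $\boldsymbol A$ has correlation $c:=A_{12}/\sqrt{A_{11}A_{22}}=t/\sqrt{1+t^2}$. Jacobi scaling, which equalizes its diagonal, attains*

$$
\kappa^\star=\big(|t|+\sqrt{1+t^2}\big)^2=\frac{1+|c|}{1-|c|}. \tag{2}
$$

*Moreover, $\kappa^\star_{\rm IPG}\le\kappa^\star_{\rm APG}$ if and only if $m\le3/2$, with equality exactly when $m=3/2$.*

*(c) Let $\Lambda$ have density proportional to $\|\boldsymbol k\|^{-p}$ on $\|\boldsymbol k\|\le k_{\max}$, where $p<3$ (the integrable range). Put $q=(3-p)/2$ and $T=(2\pi\sigma k_{\max})^2$. Then $s$ has the Gamma law of shape $q$ truncated to $[0,T]$, and $m<q$. In particular, $\kappa^\star_{\rm IPG}<\kappa^\star_{\rm APG}$ when $0\le p<3$. As $T\to\infty$,*

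$$
\kappa^\star_{\rm IPG}\to\big(\sqrt q+\sqrt{1+q}\big)^2,\qquad
\kappa^\star_{\rm APG}\to\Big(\tfrac{|3-q|}{\sqrt q}+\sqrt{1+\tfrac{(3-q)^2}{q}}\Big)^2. \tag{3}
$$

*Proof.* **(a)** Since $\partial_\zeta s=2s$, differentiating (1) gives

$$
\partial_{\dot\theta}\widehat\phi\,/\,\widehat\phi=\big(\dot\omega+(\delta-s)\dot\zeta\big)+i\big(\dot\varphi-2\pi\boldsymbol k^\top\dot{\boldsymbol\mu}\big). \tag{4}
$$

The form in (A3) is therefore $\int|\widehat\phi|^2\mathrm d\Lambda$ times

$$
\mathbb E\big[(\dot\omega+(\delta-s)\dot\zeta)^2\big]+\mathbb E\big[(\dot\varphi-2\pi\boldsymbol k^\top\dot{\boldsymbol\mu})^2\big]. \tag{5}
$$

The two terms are the quadratic forms of $\boldsymbol A$ and $\boldsymbol B$.

**(b)** Up to a scalar factor, every positive diagonal matrix is $\boldsymbol D=\operatorname{diag}(1,h/\sqrt v)$ with $h>0$, and

$$
\boldsymbol M=\boldsymbol{DAD}=\begin{pmatrix}1&th\\th&(1+t^2)h^2\end{pmatrix}. \tag{6}
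$$

The eigenvalues of $\boldsymbol M$ have product $h^2$ and, by the quadratic formula, squared difference $4M_{12}^2+(M_{11}-M_{22})^2$. Dividing the second quantity by the first gives

$$
\Big(\sqrt\kappa-\frac1{\sqrt\kappa}\Big)^2=4t^2+\Big(\frac{M_{11}-M_{22}}h\Big)^2,\qquad\kappa=\kappa(\boldsymbol M). \tag{7}
$$

The left side increases with $\kappa\ge1$. Hence $\kappa$ is smallest when $M_{11}=M_{22}$, that is, when $h=(1+t^2)^{-1/2}$. There $c=th$ and $\sqrt\kappa-1/\sqrt\kappa=2|t|$, whose solution is (2). Since $\kappa^\star$ increases strictly with $|t|$, the comparison reduces to $m\le|3-m|$, that is, $m\le3/2$, with equality only at $m=3/2$.

**(c)** In polar coordinates, $r^{2-p}\,\mathrm dr\propto s^{q-1}\mathrm ds$. Thus $s$ has the truncated Gamma density $s^{q-1}e^{-s}/N$ on $[0,T]$, where $N=\int_0^Ts^{q-1}e^{-s}\mathrm ds$. Integrating the derivative of $s^{q+j}e^{-s}/N$ over $[0,T]$ gives

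$$
\mathbb E\big[(q+j-s)\,s^j\big]=T^j\beta\quad(j=0,1),\qquad\beta:=T^qe^{-T}/N>0. \tag{8}
$$

These two equations say that

$$
m=q-\beta,\qquad v=m-(T-m)\beta. \tag{9}
$$

So $m<q$, and (b) gives the strict comparison when $p\ge0$, because then $q\le3/2$. As $T\to\infty$, $N$ increases, so $\beta$ and $T\beta$ tend to $0$. Therefore $m,v\to q$, and (2) gives (3). □

## 3 FURTHER RESULTS

### 3.1 General Center-Weighted Densities

If only the conclusion that IPG is never worse is wanted, part (c) can be bypassed. The following argument evaluates no integral and needs neither a power law nor rotational symmetry.

**Proposition 2** (Comparison by dilation). *In the setting of Section 2.1, suppose that $\Lambda$ has a density $\varrho$ that is nonincreasing along each ray from the origin. Then $\kappa^\star_{\rm IPG}\le\kappa^\star_{\rm APG}$ for every $\sigma>0$.*

*Proof.* The substitution $\boldsymbol u=\sigma\boldsymbol k$ gives

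$$
G:=\sigma^3\int e^{-s}\varrho(\boldsymbol k)\,\mathrm d\boldsymbol k=\int e^{-4\pi^2\|\boldsymbol u\|^2}\varrho(\boldsymbol u/\sigma)\,\mathrm d\boldsymbol u .
$$

The right side is nondecreasing in $\sigma$. The left side can be differentiated under the integral because $se^{-s}$ is bounded. Hence $0\le\partial_\zeta\log G=3-2m$, and Theorem 1(b) applies. □

Up to a constant, $G$ is the measured energy of a Gaussian with unit $L^2$ norm. This normalization corresponds to $\delta=3/2$, midway between IPG and APG. Widening such a Gaussian moves its spectral energy toward the origin, where sampling is denser, so $G$ cannot decrease.

### 3.2 The Gain at Finite Bandwidth

Equations (2) and (9) give the condition numbers at any $T$. The values in Table 1 agree with the finite-bandwidth columns of Li et al. (2026, Table 1).

Table 1: Values of (9) and (2) at $\sigma k_{\max}=1/4$, that is, $T=\pi^2/4$.

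| $p$ | $m$ | $v$ | $\kappa^\star_{\rm IPG}$ | $\kappa^\star_{\rm APG}$ |
|---|---|---|---|---|
| 0 | 1.050 | 0.411 | **12.6** | 39.0 |
| 1 | 0.771 | 0.384 | **8.1** | 53.8 |
| 2 | 0.423 | 0.265 | **4.5** | 102 |

From the limits (3) and tabulated values, Li et al. conclude that the gain grows with center weighting and reaches an order of magnitude for radial sampling ($p=2$). Both conclusions hold at every bandwidth.

**Proposition 3** (Monotone gain). *In Theorem 1(c) with $0\le p<3$, the ratio $\kappa^\star_{\rm APG}/\kappa^\star_{\rm IPG}$ increases strictly with $p$ and decreases strictly with $T$. For $p=2$ it exceeds $7+4\sqrt3>13.9$ at every $T>0$.*

*Proof.* Put $n=\mathbb E[s^2]^{1/2}$ and $b=(9-6m+n^2)^{1/2}$. By (2), the square root of the ratio is

$$
R(m,n)=\frac{3-m+b}{m+n}.
$$

On the region $0<m<3/2$, $n>0$, this function decreases strictly in $m$. It also decreases strictly in $n$, because $b>n$ and $3-m>m$ give

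$$
\partial_n\log R=\frac{n/b}{3-m+b}-\frac1{m+n}<0 .
$$

For $j=1,2$, differentiating $\mathbb E[s^j]=N^{-1}\int_0^Ts^{q+j-1}e^{-s}\mathrm ds$ gives

$$
\partial_q\mathbb E[s^j]=\operatorname{Cov}(s^j,\log s)>0,\qquad
\partial_T\mathbb E[s^j]=\frac\beta T\big(T^j-\mathbb E[s^j]\big)>0 .
$$

The covariance is positive by Chebyshev's argument: it equals $\frac12\mathbb E[(s^j-\tilde s^j)(\log s-\log\tilde s)]$ for an independent copy $\tilde s$ of $s$. So $R$ decreases strictly in $T$ and in $q=(3-p)/2$. For $p=2$, (3) gives the limiting ratio $(26+15\sqrt3)/(2+\sqrt3)=7+4\sqrt3$. □

## 4 DISCUSSION

**Scope.** Like the original theorem, these results concern the Gauss–Newton matrix of one isotropic primitive. They give no convergence rate for a mixture. The supplementary remarks of Li et al. on anisotropic and interacting primitives lie outside (A1)–(A2) and are not treated here.

**Discrete trajectories.** Parts (a) and (b) of Theorem 1 are exact for any finite trajectory with $v>0$. Part (c), as in the original, uses a continuous density, and so does Section 3. Some hypothesis on the sampling is necessary: if every sample has $s>3/2$, part (b) shows that APG is better conditioned.

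**Summary.** The conditioning theorem of Li et al. follows from identities (4), (7) and (8), using only elementary calculus and the quadratic formula.

## 5 AI USE STATEMENT

This note, including its proofs, was written by an AI model. Table 1 was evaluated directly from the formulas, and no experiments were run.

## REFERENCES

G. H. Derrick. Comments on nonlinear wave equations as models for elementary particles. *Journal of Mathematical Physics*, 5(9):1252–1254, 1964.

Christian Döbler, Robert E. Gaunt, and Sebastian J. Vollmer. An iterative technique for bounding derivatives of solutions of Stein equations. arXiv:1510.02623, 2015.

G. E. Forsythe and E. G. Straus. On best conditioned matrices. *Proceedings of the American Mathematical Society*, 6:340–345, 1955. doi: 10.1090/S0002-9939-1955-0069585-4.

Bernhard Kerbl, Georgios Kopanas, Thomas Leimkühler, and George Drettakis. 3D Gaussian splatting for real-time radiance field rendering. *ACM Transactions on Graphics*, 42(4):1–14, 2023. doi: 10.1145/3592433.

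Qiaoxin Li, Pierre-Antoine Comby, Chaithya Giliyar Radhakrishna, and Philippe Ciuciu. Fourier-dual Gaussian representations for 3D non-Cartesian parallel MRI reconstruction. arXiv:2612.26308, 2026.

Tengya Peng, Ruyi Zha, Zhen Li, Xiaofeng Liu, and Qing Zou. Three-dimensional MRI reconstruction with 3D Gaussian representations: Tackling the undersampling problem. *IEEE Transactions on Medical Imaging*, 45(5):1905–1917, 2025. doi: 10.1109/TMI.2025.3642134.
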